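# WHEN ONE-BIT GROUP-NORM MINIMIZATION IDENTIFIES THE ACTIVE GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when group-norm minimization under sign constraints returns the exact group support of a signal observed through Gaussian 1-bit measurements. The answer depends on the flatness of the signal, that is, the ratio of its effective to its true group-sparsity. For large groups of equal size and many measurements, the program succeeds if this ratio exceeds 1/2 and fails if it is below 1/2. This is a special case of a sharp threshold for arbitrary partitions, which also covers the linear program of Plan and Vershynin. We further derive the phase diagram for a fixed number of large active groups at every measurement rate. It shows that each signal below the threshold is identified exactly at some intermediate rates, so that additional measurements destroy a correct support. The proofs rest on the asymptotic norm of a dual certificate.

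***Index Terms*—** 1-bit compressed sensing, group-sparsity, support recovery, phase transition, Gaussian comparison

## 1. INTRODUCTION

In *1-bit compressed sensing* [1], a structured vector is estimated from the signs of its random projections. Plan and Vershynin [2] proposed a linear program for this task which has no tuning parameter, and Koep, Behboodi and Mathar [3] extended it to group-sparse signals. The guarantees in [3] concern the Euclidean error, but the experiments there show an effect which such bounds cannot explain. The group version of the program finds the active groups almost perfectly, whereas the ungrouped version keeps selecting inactive ones although its error is small. We ask for which signals the minimizer has the correct group support.

The Euclidean error attainable from 1-bit measurements is now well understood [4, 5]. Support recovery has been studied through information-theoretic limits [6] and designed matrices [7]. Closer to our question, Zhao and Xu [8] give deterministic conditions for sign recovery by a related linear program, and Degraux et al. [9] describe the supports selected under polyhedral data constraints for a fixed matrix and small noise. A nonrigorous replica calculation of Xu and Kabashima [10] predicts that a nonconvex $\ell_1$-decoder retains false positives at every measurement rate. Sharp thresholds are known for the Lasso and the group Lasso with unquantized data [11, 12]. There, with suitable tuning, enough isotropic Gaussian measurements always lead to success. We know of no earlier support recovery threshold for the programs in [2, 3].

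We prove such thresholds in Thms. 3.2 and 3.3. Unlike those for the Lasso, they impose a condition on the signal which persists however many measurements are taken. Thm. 3.4 shows that success is not even monotone in the number of measurements.

We use the primal-dual witness idea of [11] and Gordon's comparison theorem [13] in the manner developed in [14, 15]. Gordon's theorem has been applied to dual variables in [16] and to sign constraints in [17].

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $a_\pm=\max\{\pm a,0\}$. Inequalities between vectors hold entrywise. Limits refer to sequences of problems, and $a\gg b$ means $a/b\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

## 2. SIGNAL AND ACQUISITION MODEL

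The coordinates of $\mathbb R^d$ are partitioned into $G$ groups of sizes $g_1,\dots,g_G$. We write $x_j$ for the block of $x$ in group $j$, and similarly for blocks of columns of a matrix. The group norm and its dual are
$$N(x)=\sum_j\|x_j\|,\qquad N_*(v)=\max_j\|v_j\|.$$
Fix a unit vector $\mathring x$ with group norms $\mu_j=\|\mathring x_j\|$ and group support $S=\{j:\mu_j>0\}$. Let $s=|S|<G$, $k=\sum_{j\in S}g_j$, and $\mu_{\min}=\min_{j\in S}\mu_j$.

**Definition 2.1** (Flatness)**.** *The flatness of $\mathring x$ is $\varphi=N(\mathring x)^2/s$, and its deficit is $\Lambda=s(1-\varphi)$.*

Here $N(\mathring x)^2$ is the effective group-sparsity of [3]. We have $1/s\le\varphi\le1$, with $\varphi=1$ exactly when the active groups have equal norms.

Let $A\in\mathbb R^{m\times d}$ be standard Gaussian, $y=\operatorname{sgn}(A\mathring x)$, and $B=\operatorname{diag}(y)A$. In its conic form, the program of [3] is
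$$\underset{x}{\text{minimize}}\ \ N(x)\quad\text{s.t.}\quad Bx\ge0,\ \ \langle\mathbf 1,Bx\rangle=1.\tag{P$_1$}$$
For singleton groups, this is the program of [2]. A *false group* of $x$ is an index $j\notin S$ with $x_j\ne0$. Let $\mathsf{NF}$ be the event that no minimizer has a false group, and let $\mathsf{EX}$ be the event that every minimizer has group support exactly $S$.

The inactive groups will enter only through
$$Q=\max_{j\notin S}\chi^2_{g_j},\qquad M=\mathbb EQ,$$
where the chi-squared variables are independent.

## 3. GROUP SUPPORT IDENTIFICATION

We first reduce the event $\mathsf{NF}$ to the norm of one dual vector. We then compute this norm in two regimes.

### 3.1. Dual Certificates

Up to positive scaling, the minimizers of (P$_1$) are the maximizers in
$$V=\max\{\langle\mathbf 1,Bx\rangle:N(x)\le1,\ Bx\ge0\}=\min_{w\ge\mathbf 1}N_*(B^\top w).\tag{1}$$
Strong duality and dual attainment hold because $B\mathring x>0$ almost surely. The optimal pairs are the saddle points of $F(x,w)=\langle w,Bx\rangle$ on $\{N\le1\}\times\{w\ge\mathbf 1\}$. Each of them satisfies
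$$B^\top w\in V\,\partial N(x),\qquad (w_i-1)(Bx)_i=0\quad\forall i.\tag{2}$$
The same holds if we keep only the columns of a set of groups containing $S$. If we keep exactly $S$, we speak of the *restricted problem* and denote its value by $V_S$.

**Lemma 3.1.** *Almost surely, the restricted problem has a unique dual solution $\hat w$. Put $\beta=\|\hat w\|/V_S$. The variable $Q$ can be realized independently of $\beta$ so that the following holds almost surely. If $\beta^2Q<1$, the full and restricted problems have the same maximizers. Otherwise, every minimizer of* (P$_1$) *has a false group.*

*Proof.* Almost surely, all square submatrices of $A$, and hence of $B$, are invertible. Fix a restricted maximizer $x$. Let $K$ be the set of coordinates in its nonzero groups, and let $I=\{i:(Bx)_i=0\}$. Since $B_{I,K}x_K=0$, we have $|I|<|K|$, so the rows of $B_{I,K}$ are independent. By (2), the difference of two dual solutions is supported on $I$ and annihilated by $B_{I,K}^\top$. It therefore vanishes.

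Given the active columns of $A$, the blocks $B_j$ with $j\notin S$ are independent standard Gaussian matrices. Hence $Q=\max_{j\notin S}\|B_j^\top\hat w\|^2/\|\hat w\|^2$ has the required law and is independent of $\beta$.

If $\beta^2Q<1$, then $\hat w$ solves the full dual problem, and (2) forces $x_j=0$ for all $j\notin S$. Conversely, suppose that some full maximizer has no false group. Then $V=V_S$, so every full dual solution solves the restricted dual and equals $\hat w$. This gives $\beta^2Q\le1$, and equality has probability zero. ☐

Let $P$ be the orthogonal projection onto $\mathring x^\perp$. We can write
$$B=t\mathring x^\top+W,\qquad t=|A\mathring x|,\quad W=BP,$$
where $W$ is independent of $t$ and acts on $\mathring x^\perp$ as a standard Gaussian matrix. For standard Gaussian vectors $\gamma,\xi$, independent of each other and of $t$, define
$$\tilde F(x,w)=\langle x,\mathring x\rangle\langle t,w\rangle+\|Px\|\langle\xi,w\rangle+\|w\|\langle\gamma,Px\rangle .$$

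**Theorem 3.1** ([13], [15, Thm. 3])**.** *For deterministic compact sets $X,Y$ and $c\in\mathbb R$,*
$$\mathbb P\big(\max_X\min_YF\ge c\big)\le2\,\mathbb P\big(\max_X\min_Y\tilde F\ge c\big),\tag{3}$$
$$\mathbb P\big(\min_Y\max_XF\le c\big)\le2\,\mathbb P\big(\min_Y\max_X\tilde F\le c\big).\tag{4}$$

No convexity is required. The cited statement has the identity in place of $P$ and allows any continuous function as the first term. To obtain our version, condition on $t$, change variables by $P+\eta(\mathrm{Id}-P)$, and let $\eta\to0$. For closed unbounded $Y$, we apply the theorem to intersections of $Y$ with growing balls.

### 3.2. The Oversampled Regime

In this subsection we work with the restricted problem in $\mathbb R^k$ and assume that $k\to\infty$ and $m\gg k$. Put
$$r_0=\pi k/m,\qquad \bar t=t/r_0,\qquad \mathcal C=\{h\perp\mathring x:\bar t+Wh\ge0\}.$$
For $h\perp\mathring x$, the vector $\mathring x+r_0h$ satisfies the sign constraints exactly when $h\in\mathcal C$.

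**Lemma 3.2.** *Let $e\perp\mathring x$ be a deterministic unit vector, and fix $c,\eta\in(0,1)$. The following statements hold w.h.p.*

*(i) Every $h\in\mathcal C$ satisfies $\|h\|<2$ and*
$$\langle e,h\rangle^2\le\|h\|^2-\tfrac23\|h\|^3+\eta\le\tfrac13+\eta .$$

*(ii) For every $\lambda\ge0$ there is a unit vector $h'\perp\mathring x$ with $\langle e,h'\rangle=-c$ and*
$$\langle\lambda,\bar t+Wh'\rangle\ge\sqrt k\,\|\lambda\|\Big(\sqrt{1-c^2}-\sqrt{2/3}-\eta\Big).$$

*Proof.* Let $f(r)=\|(\bar t+r\xi)_-\|$. For fixed $r>0$,
$$\mathbb Ef(r)^2=mr_0\sqrt{\tfrac2\pi}\int_0^\infty\mathbb E(r\xi_1-v)_+^2\,\exp(-r_0^2v^2/2)\,dv=\big(\tfrac23r^3+o(1)\big)k,$$
where we used $\mathbb E(\xi_1)_+^3=\sqrt{2/\pi}$. The same computation with fourth powers gives $\operatorname{Var}(f(r)^2)=O(k)$. Since $f$ is nondecreasing, it follows that
$$f(r)^2/k=\tfrac23r^3+o_P(1)\quad\text{uniformly on }[0,2].\tag{5}$$
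We apply Thm. 3.1 at the points $x=\mathring x/r_0+h$, where
$$F=\langle\lambda,\bar t+Wh\rangle,\qquad\tilde F=\langle\lambda,\bar t+\|h\|\xi\rangle+\|\lambda\|\langle\gamma,h\rangle.$$

For (i), let $Y=\{\lambda\ge0:\|\lambda\|\le1\}$ and
$$X=\{h\perp\mathring x:\|h\|\le2,\ \langle e,h\rangle^2\ge\|h\|^2-\tfrac23\|h\|^3+\eta\}.$$
The Gram matrix of $e$ and $\gamma/\sqrt k$ tends to the identity. Hence, uniformly on $X$,
$$\langle\gamma,h\rangle^2/k\le\|h\|^2-\langle e,h\rangle^2+o_P(1)\le\tfrac23\|h\|^3-\eta+o_P(1).$$
By (5), w.h.p. $|\langle\gamma,h\rangle|<f(\|h\|)$ on all of $X$. The choice $\lambda=(\bar t+\|h\|\xi)_-/f(\|h\|)$ then shows that $\max_X\min_Y\tilde F<0$. By (3), w.h.p. $\mathcal C\cap X=\emptyset$. The set $X$ contains the sphere of radius 2 in $\mathring x^\perp$, while $\mathcal C$ is convex and contains $0$. Since $r^2-\frac23r^3\le\frac13$ for $r\ge0$, this proves (i).

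For (ii), let $Y$ be the set of nonnegative unit vectors and $X$ the set of admissible $h'$. Let $\gamma'$ be the projection of $\gamma$ onto $\{\mathring x,e\}^\perp$, and take $h'=-ce+\sqrt{1-c^2}\,\gamma'/\|\gamma'\|$. For all $\lambda\in Y$,
$$\tilde F\ge\langle\gamma,h'\rangle-f(1)=\sqrt k\Big(\sqrt{1-c^2}-\sqrt{2/3}+o_P(1)\Big).$$
The claim follows from (4). ☐

Together, the two parts determine the norm of the certificate.

**Lemma 3.3.** *Let $\delta=k/(m\mu_{\min})+\sqrt{sk/m}$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that w.h.p.*
$$\big|\sqrt k\,\beta-\sqrt{2\Lambda}\big|\le\varepsilon\sqrt\Lambda+C_\varepsilon\delta .$$
*Moreover, w.h.p. every restricted maximizer is a positive multiple of some $\mathring x+r_0h$ with $h\in\mathcal C$ and $\|h\|<2$.*

*Proof.* Suppose that $x\ne0$, $Bx\ge0$ and $\langle x,\mathring x\rangle\le0$. Then $Px\neq0$ and $WPx\ge0$, so $\mathcal C$ is unbounded. The last assertion thus follows from Lem. 3.2(i). Let $x=\mathring x+r_0h$ be such a rescaled maximizer.

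Put $z_j=\mathring x_j/\mu_j$. Then $\|Pz\|^2=s-N(\mathring x)^2=\Lambda$, so $Pz=\sqrt\Lambda\,e$ for a deterministic unit vector $e\perp\mathring x$. By (2), the vector $v=B^\top\hat w/V_S$ lies in $\partial N(x)$, which implies
$$\|v_j-z_j\|\le2r_0\|h_j\|/\mu_j .$$
This includes the case $x_j=0$, in which the right-hand side equals 2.

W.h.p., we have $V_S\ge\langle\mathbf 1,t\rangle/N(\mathring x)\ge m/(2\sqrt s)$ and $\|W^\top\mathbf 1\|\le2\sqrt{mk}$. The vector $\lambda=(\hat w-\mathbf 1)/V_S\ge0$ satisfies $W^\top\lambda=Pv-W^\top\mathbf 1/V_S$. Therefore
$$\|W^\top\lambda-\sqrt\Lambda\,e\|\le4\pi\delta,\qquad\sqrt k\,\big|\beta-\|\lambda\|\big|\le2\delta.\tag{6}$$
Complementary slackness and Lem. 3.2(i) give
$$\langle\lambda,\bar t\rangle=-\langle W^\top\lambda,h\rangle\le\sqrt\Lambda\,(1/\sqrt3+\eta)+8\pi\delta.\tag{7}$$
For the vector $h'$ of Lem. 3.2(ii), (6) gives $\langle\lambda,Wh'\rangle\le-c\sqrt\Lambda+4\pi\delta$. Adding these bounds, we obtain
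$$\sqrt k\,\|\lambda\|\Big(\sqrt{1-c^2}-\sqrt{2/3}-\eta\Big)\le\sqrt\Lambda\Big(1/\sqrt3-c+\eta\Big)+12\pi\delta.\tag{8}$$

As $c\to1/\sqrt3$,
$$\frac{1/\sqrt3-c}{\sqrt{1-c^2}-\sqrt{2/3}}=\frac{\sqrt{1-c^2}+\sqrt{2/3}}{1/\sqrt3+c}\to\sqrt2 .$$
Choose one value of $c$ on each side of $1/\sqrt3$ and close to it, and then choose $\eta$ sufficiently small. For the smaller value, both brackets in (8) are positive, and $\sqrt k\|\lambda\|\le(\sqrt2+\varepsilon)\sqrt\Lambda+C_\varepsilon\delta$. For the larger value, both are negative, and $\sqrt k\|\lambda\|\ge(\sqrt2-\varepsilon)\sqrt\Lambda-C_\varepsilon\delta$. The second bound in (6) completes the proof. ☐

This yields our first main result, which holds for arbitrary group sizes.

**Theorem 3.2.** *Assume that $k\to\infty$ and*
$$m\gg k+sM+\sqrt{kM}/\mu_{\min}.\tag{9}$$
*Then, for every fixed $\varepsilon>0$,*
$$\mathbb P\big(2\Lambda Q\le(1-\varepsilon)k\big)-o(1)\le\mathbb P(\mathsf{NF})\le\mathbb P\big(2\Lambda Q\le(1+\varepsilon)k\big)+o(1).$$
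*If also $m\ge2\pi k/\mu_{\min}$, the same bounds hold for $\mathbb P(\mathsf{EX})$.*

*Proof.* Markov's inequality gives $Q=O_P(M)$, so (9) implies $\delta\sqrt{Q/k}=o_P(1)$. By Lem. 3.3, for every $\varepsilon'>0$,
$$\big|\beta\sqrt Q-\sqrt{2\Lambda Q/k}\big|\le\varepsilon'\sqrt{\Lambda Q/k}+o_P(1).$$
The first claim now follows from Lem. 3.1. Under the additional condition, $\|r_0h\|<2r_0\le\mu_{\min}$, so w.h.p. no restricted maximizer misses an active group. ☐

For $\ell\ge0$, let $q(\ell)$ denote the solution $q\ge1$ of $q-1-\log q=2\ell$.

**Corollary 3.1.** *Let all groups have size $g$, let $g+G-s\to\infty$, and put $\ell=\log(G-s)/g$. Under all the hypotheses of Thm. 3.2,*
$$\limsup\,2(1-\varphi)q(\ell)<1\ \Longrightarrow\ \mathbb P(\mathsf{EX})\to1,$$
$$\liminf\,2(1-\varphi)q(\ell)>1\ \Longrightarrow\ \mathbb P(\mathsf{NF})\to0 .$$
*In particular, the threshold is $\varphi=1/2$ if $\log G=o(g)$, and it is $1-\varphi=1/(4\log(d-s))$ if $g=1$.*

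*Proof.* For $q\ge1$, Chernoff's bound reads $\mathbb P(\chi_g^2\ge gq)\le\exp(-g(q-1-\log q)/2)$. By Stirling's formula, it is sharp up to a factor polynomial in $gq$. Since $gq(\ell)\to\infty$, the union bound and independence give $Q/(gq(\ell))\to1$ in probability. (When $\ell\to0$, the lower bound is the law of large numbers.) Now use $2\Lambda Q/k=2(1-\varphi)Q/g$. The special cases follow from $q(0)=1$ and $q(\ell)\sim2\ell$ as $\ell\to\infty$. ☐

For equal group sizes and $\mu_{\min}$ of order $s^{-1/2}$, condition (9) holds as soon as $m\gg s(g+\log G)$.

*Remark 3.1.* Suppose that the active coefficients are i.i.d. Gaussian before normalization, as in [3], and that $s$ and $G-s$ tend to infinity. Then $1-\varphi$ is the empirical variance of $s$ independent $\chi_g$ variables divided by their empirical second moment. Hence $1-\varphi=(1+o_P(1))\operatorname{Var}(\chi_g)/g$, where $\operatorname{Var}(\chi_g)\to1/2$ as $g\to\infty$. For sufficiently large $m$, Cor. 3.1 therefore places the transition from failure to success at the group size
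$$g=\sqrt{2\log(G-s)} .$$

### 3.3. The Proportional Regime

We now fix $s$ and the nonzero norms $\mu_j$. All groups have size $g\to\infty$, and $m/g\to\alpha\in(0,\infty)$. We first study (1) on a fixed number $n\ge s$ of groups containing $S$, so that $\mu\in\mathbb R^n$ may have zero entries.

Let $\Xi$ be standard Gaussian, and let $T$ be the absolute value of an independent standard Gaussian variable. For $\theta\in(0,\pi)$ and $\zeta,\tau>0$, define
$$Z=T\cos\theta+\Xi\sin\theta,\qquad\omega=\max\{1,-Z/\zeta\},\qquad\sigma^2=\mathbb E\omega^2,$$
$$b=\mathbb P(Z<-\zeta)/\zeta,\qquad a=\mathbb E[T\omega]+b\cos\theta,$$
$$\rho_j=\sqrt{a^2\mu_j^2+\sigma^2/\alpha},\qquad\kappa_j=(1-\tau/\rho_j)_+ .$$
Integration by parts gives
$$\mathbb E[\Xi\omega]=-b\sin\theta,\qquad a=\sqrt{2/\pi}\;\mathbb E\max\{1,-\Xi\sin\theta/\zeta\}.\tag{10}$$
In particular, $\sqrt{2/\pi}\le a\le1+1/\zeta$. Since $\mathbb EZ^2=1$, we also have $\sigma\le1+1/\zeta$. The three parameters are determined by
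$$\sum_j\kappa_j^2\rho_j^2=b^2,\qquad a\sum_j\kappa_j\mu_j^2=b\cos\theta,\qquad\sum_j\kappa_j=\alpha b\zeta.\tag{11}$$

To analyze this system, write $p=(p',p'')\in\mathbb R^n\times\mathbb R^n$, with blocks $p_j=(p_j',p_j'')$ and group norm $N(p)$. Let $\Pi$ be the projection onto $(\mu,0)^\perp$. For a square-integrable function $w$ of $(T,\Xi)$, put
$$L(p,w)=\langle\mu,p'\rangle\,\mathbb E[Tw]+\|\Pi p\|\,\mathbb E[\Xi w]+\alpha^{-1/2}\langle\mathbf 1,p''\rangle\,\|w\|_{L^2}.$$

**Lemma 3.4.** *The system* (11) *has a solution. For any solution, the blocks*
$$p^*_j=\kappa_j\,(a\mu_j,\ \sigma/\sqrt\alpha)/b\tag{12}$$
*form a unit vector, and*
$$L(p,\omega)\le\sum_j\min\{\rho_j,\tau\}\|p_j\|\quad\forall p.\tag{13}$$
*The maximum of $L(\cdot,\omega)$ on $\{N\le1\}$ equals $\tau$ and is attained only at $p^*/N(p^*)$.*

*Proof.* The function $L$ is continuous and concave-convex on
$$\{N(p)\le1,\ p''\ge0\}\times\{w\ge1,\ \mathbb E[\Xi w]\le0\}.$$
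For $p'=\mu$ and $p''=(\eta,0,\dots,0)$, we have
$$L(p,w)\ge\big(\eta/\sqrt\alpha-\|(T+\eta\Xi)_-\|_{L^2}\big)\|w\|_{L^2}.$$
The subtracted term is $O(\eta^{3/2})$, so $L(p/N(p),\cdot)$ is coercive for small $\eta>0$. A continuous concave-convex function on closed convex subsets of Hilbert spaces has a saddle point if the first set is bounded and one such section is coercive [18, Ch. VI, Prop. 2.2].

Let $(\bar p,\omega)$ be a saddle point, with value $\tau$. Testing with a multiple of $(\mu,0)$ gives $\tau>0$. The constraints $p''\ge0$ and $\mathbb E[\Xi w]\le0$ can be dropped without affecting the saddle property, as one sees by replacing $p''$ with $|p''|$ and $w(T,\Xi)$ with $w(T,-\Xi)$.

Suppose that $\bar p''=0$. Since $L(\bar p,\cdot)$ is bounded below, we must have $\Pi\bar p=0$, and then $\omega=1$. But $L(\cdot,1)$ is linear with a positive coefficient at every $p_j''$, so it is not maximized at $\bar p$. Hence $\bar p''\ne0$.

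Put $p^*=\bar p/\|\bar p\|$ and $\sigma=\|\omega\|_{L^2}$, and define $\theta\in(0,\pi)$ and $\zeta>0$ by
$$\cos\theta=\langle\mu,(p^*)'\rangle,\qquad\sigma\zeta=\alpha^{-1/2}\langle\mathbf 1,(p^*)''\rangle.\tag{14}$$
Optimality in $w$ says that $Z+\zeta\omega\ge0$, with equality where $\omega>1$. Thus $\omega=\max\{1,-Z/\zeta\}$. By (10), the gradient of $L(\cdot,\omega)$ at $p^*$ is
$$v=(a\mu,\ \sigma\alpha^{-1/2}\mathbf 1)-bp^* .$$
Optimality in $p$ says that $v\in\tau\,\partial N(p^*)$, which is equivalent to (12). Given (12), the identities $\|p^*\|=1$ and (14) are exactly (11).

Now take any solution of (11), and define $p^*$ and $v$ by the formulas above. Then $\|v_j\|=\min\{\rho_j,\tau\}$ and $\langle v,p^*\rangle=\tau N(p^*)$. By (10),
$$L(p,\omega)=\langle v,p\rangle-b\big(\|\Pi p^*\|\|\Pi p\|-\langle\Pi p^*,\Pi p\rangle\big).$$
This gives (13) and $L(p^*,\omega)=\tau N(p^*)$. If $N(p)\le1$ and $L(p,\omega)=\tau$, then $p=c_1p^*+c_2(\mu,0)$ with $c_1\ge0$, and every $p_j$ is parallel to $v_j$. The block $p_j^*$ is parallel to $v_j$, whereas $(\mu_j,0)$ is not when $j\in S$. Hence $c_2=0$ and $p=p^*/N(p^*)$. ☐

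**Lemma 3.5.** *Take any solution of* (11)*. For problem* (1) *on $n$ groups, let $\hat w$ be any dual solution and $\hat x$ any maximizer rescaled to unit length. Then, in probability,*
$$\frac Vm\to\tau,\qquad\frac{\|\hat w\|^2}m\to\sigma^2,\qquad\langle\hat x,\mathring x\rangle\to\cos\theta,\qquad\|\hat x_j\|\to\frac{(\rho_j-\tau)_+}b.$$
*If $\rho_j<\tau$, then $\hat x_j=0$ w.h.p. The solution of* (11) *is unique and depends continuously on $\alpha$.*

*Proof.* Let $z_j=\mathring x_j/\mu_j$, or any fixed unit vector if $\mu_j=0$. Define $p(x)$ by $p_j'=\langle x_j,z_j\rangle$ and $p_j''=\|x_j-p_j'z_j\|$. Put $Z_i=t_i\cos\theta+\xi_i\sin\theta$ and $w_i^*=\max\{1,-Z_i/\zeta\}$. We write $\langle\cdot,\cdot\rangle_m$ for the inner product divided by $m$, and $\|\cdot\|_m$ for its norm.

*Upper bound.* We have $\|\gamma_j\|^2/m\to1/\alpha$ and $\langle\gamma_j,z_j\rangle=O_P(1)$. By the law of large numbers, uniformly for bounded $x$,
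$$\tilde F(x,w^*)/m\le L(p(x),\omega)+o_P(1).\tag{15}$$
Hence (3) and Lem. 3.4 give $V/m\le\tau+o_P(1)$.

*Lower bound.* Choose $x^*$ with $p(x^*)=p^*$ so that the components of $x_j^*$ and $\gamma_j$ orthogonal to $z_j$ point in the same direction. By (14), $\langle\gamma,Px^*\rangle/\sqrt m\to\sigma\zeta$. Let $H_i=Z_i+\zeta w_i^*$. Then $H\ge0$, and $H_i=0$ unless $w_i^*=1$. Therefore
$$\langle H,\mathbf 1\rangle_m=\langle H,w^*\rangle_m\to L(p^*,\omega)=\tau N(p^*)=:\tau'.$$
For $w\ge\mathbf 1$, put $\nu=\|w\|/\|w^*\|$ and $D=\|w-\nu w^*\|_m$. Expanding $D^2$ gives
$$\tilde F(x^*,w)/m=\langle H,w\rangle_m+\zeta D^2/(2\nu)+\nu\,o_P(1),\tag{16}$$
where the $o_P(1)$ term does not depend on $w$.

Fix a small $\eta>0$. The following holds w.h.p. for all $w\ge\mathbf 1$ at which (16) is at most $\tau'+\eta$. Since $\langle H,w\rangle_m\ge\langle H,\mathbf 1\rangle_m\ge\tau'-\eta$, we have
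$$|\langle H,w\rangle_m-\tau'|\le\eta(1+\nu),\qquad D^2\le4\eta\nu(1+\nu)/\zeta.$$
We also have $|\langle H,w\rangle_m-\nu\tau'|\le\|H\|_mD+\eta\nu$. Together, these bounds give $|\nu-1|\le C\sqrt\eta\,(1+\nu)$ with $C$ independent of $\eta$. Thus $\nu=1+O(\sqrt\eta)$, and (16) is at least $\tau'-3\eta$.

We now apply (4) with $X=\{N\le1\}$ and the test point $x^*/N(x^*)$. Taking $Y=\{w\ge\mathbf 1\}$ yields $V/m\to\tau$. Taking $Y=\{w\ge\mathbf 1:|\|w\|_m-\sigma|\ge\varepsilon\}$ shows that w.h.p. $N_*(B^\top w)/m$ exceeds $\tau$ by a positive constant on this set. Consequently, for any random $w\ge\mathbf 1$,
$$N_*(B^\top w)/m\le\tau+o_P(1)\quad\Longrightarrow\quad\|w\|_m\to\sigma.\tag{17}$$
This applies in particular to $\hat w$.

*The maximizer.* On the set $\{x:N(x)\le1,\ \|p(x)-p^*/N(p^*)\|\ge\varepsilon\}$, Lem. 3.4 and compactness in $\mathbb R^{2n}$ bound $L(p(x),\omega)$ by a constant smaller than $\tau$. By (15) and (3), w.h.p. this set contains no maximizer. Thus $p(\hat x)\to p^*$, which gives the remaining limits.

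*Vanishing groups.* Repeat the upper bound with the weighted norm $\sum_j\min\{\rho_j/\tau,1\}\|x_j\|$ in place of $N$. By (13) and duality, there is a $w'\ge\mathbf 1$ with
$$\|B_j^\top w'\|/m\le\min\{\rho_j,\tau\}+o_P(1)\quad\forall j.$$
Statement (17) applies to $w'$, to $\hat w$, and to their midpoint. By the parallelogram law, $\|\hat w-w'\|_m\to0$. The operator norm of $B$ on these $n$ groups is $O_P(\sqrt m)$. Hence $\rho_j<\tau$ implies $\|B_j^\top\hat w\|<V$ w.h.p., and (2) gives $\hat x_j=0$.

*Uniqueness and continuity.* The limits above determine $\theta$, $\tau$ and $\sigma$. They also determine $\zeta$, because $\sigma$ is strictly decreasing in $\zeta$ for fixed $\theta$. Let $\alpha_i\to\alpha$. Choose a group size $g^{(i)}\ge i$ so large that, with $m=\lceil\alpha_ig^{(i)}\rceil$, the random quantities in the lemma are within $1/i$ of their limits for $\alpha_i$ with probability at least $1-1/i$. This diagonal sequence has $m/g\to\alpha$, so the limits for $\alpha_i$ converge to those for $\alpha$. Thus $\theta,\tau,\sigma$ are continuous in $\alpha$. So is $\zeta$, since $\sigma$ is jointly continuous in $(\theta,\zeta)$ and strictly monotone in $\zeta$. ☐

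Using the solution of (11) for $n=s$, define
$$R(\alpha)=\frac{\sigma^2}{\alpha\tau^2},\qquad U(\alpha)=\min_{j\in S}\frac{\rho_j^2}{\tau^2}=R(\alpha)+\frac{a^2\mu_{\min}^2}{\tau^2}.$$
The first function governs false groups, and the second governs missed groups.

**Theorem 3.3.** *In the proportional regime, let $\log(G-s)/g\to\ell\in[0,\infty)$.*

*(i) If $R(\alpha)q(\ell)<1$, then $\mathbb P(\mathsf{NF})\to1$. If $R(\alpha)q(\ell)>1$, then $\mathbb P(\mathsf{NF})\to0$.*

*(ii) If $R(\alpha)q(\ell)<1<U(\alpha)$, then $\mathbb P(\mathsf{EX})\to1$. If either inequality is strictly reversed, then $\mathbb P(\mathsf{EX})\to0$.*

*Proof.* Lem. 3.5 gives $g\beta^2\to R(\alpha)$, and the proof of Cor. 3.1 gives $Q/g\to q(\ell)$. Part (i) follows from Lem. 3.1. On $\mathsf{NF}$, the minimizers are multiples of the restricted maximizers. By Lem. 3.5, these w.h.p. contain every active group if $U(\alpha)>1$, and miss one if $U(\alpha)<1$. ☐

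Our last result describes this phase diagram for $\ell=0$.

**Theorem 3.4.** *Let $\log G=o(g)$, and let $\mathcal A=\{\alpha:R(\alpha)<1<U(\alpha)\}$, so that $\mathbb P(\mathsf{EX})\to1$ at every rate in $\mathcal A$.*

*(i) For every choice of the norms $\mu_j$, the set $\mathcal A$ is open and nonempty.*

*(ii) We have $R(\alpha)\to2(1-\varphi)$ as $\alpha\to\infty$. If $\varphi>1/2$, then $\mathcal A$ contains all sufficiently large $\alpha$. If $\varphi<1/2$, then $\mathbb P(\mathsf{NF})\to0$ for all sufficiently large $\alpha$.*

*(iii) If $G$ is fixed and $R(\alpha)>1$, then w.h.p. every minimizer is nonzero on all $G$ groups.*

*Proof.* We begin with (ii). Given $\alpha_i\to\infty$, form a diagonal sequence as in the proof of Lem. 3.5. Along it, $k\to\infty$, $m\gg k$ and $\delta\to0$. Lem. 3.3 gives $g\beta^2\to2\Lambda/s$ and $\|\hat x_j\|\to\mu_j$. Hence $R(\alpha_i)\to2(1-\varphi)$, and $U(\alpha_i)>1$ for large $i$. Thm. 3.3 now yields (ii).

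For (i), we first show that $R(\alpha)<1$ for small $\alpha$. Let $\rho=\max_j\rho_j$. The bounds after (10) give
$$\rho\le(1+1/\zeta)\sqrt{1+1/\alpha}.$$
By (11), $b\le\sum_j\kappa_j\rho_j\le\rho\alpha b\zeta$. Thus $1\le(\zeta+1)\sqrt{\alpha^2+\alpha}$, and $\zeta\to\infty$ as $\alpha\to0$. If $R(\alpha)\ge1$, then
$$\kappa_j\ge1-\frac{\sigma}{\sqrt\alpha\,\rho_j}\ge\frac12\Big(1-\frac{\sigma^2}{\alpha\rho_j^2}\Big)\ge\frac{a^2\mu_j^2}{2\rho^2}.$$
Summing over $j$ and using the last equation in (11), we obtain
$$\frac1{\zeta^2}\ge\mathbb P(Z<-\zeta)\ge\frac{a^2}{2\alpha\rho^2}\ge\frac1{\pi(1+1/\zeta)^2(1+\alpha)} .$$
This is impossible for small $\alpha$.

The open sets $\{R<1\}$ and $\{U>1\}$ are therefore both nonempty. They cover $(0,\infty)$ because $U>R$. Since $(0,\infty)$ is connected, they intersect, which proves (i).

For (iii), take the solution of (11) with $n=G$. If it had $\tau\ge\sigma/\sqrt\alpha$, then $\kappa_j=0$ for all $j\notin S$. It would also solve the system for $n=s$, and uniqueness would give $R(\alpha)\le1$. Hence $\tau<\sigma/\sqrt\alpha\le\rho_j$ for all $j$, and Lem. 3.5 applies. ☐

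*Remark 3.2.* Take three active groups with norms in the ratio $10:1:1$, so that $\varphi=8/17<1/2$, and fix $G>3$. At some measurement rates, (P$_1$) returns exactly these three groups w.h.p. At all sufficiently high rates, it returns all $G$ groups w.h.p. The false groups shrink as $m$ grows [3, Thm. 3.3], so they can eventually be removed by thresholding the output.

## 4. NUMERICAL EVALUATION

We evaluate the criterion $2\Lambda Q<k$ at the parameters of [3, Sec. 4]. We have run no new simulations, and since our results are asymptotic, the comparison is only indicative. For Gaussian coefficients, independence of length and direction gives
$$\mathbb E\Lambda=(s-1)\big(1-(\mathbb E\chi_g)^2/g\big).$$
Both partitions used in [3] have $k=50$. The last column below uses the mean of $\Lambda$ and the median of $Q$.

| Partition | $s$ | $G-s$ | $\mathbb E\Lambda$ | Median of $Q$ | $2\Lambda Q/k$ |
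|---|---|---|---|---|---|
| Groups of size 10 | 5 | 95 | 0.19 | 24 | 0.19 |
| Singletons | 50 | 950 | 17.8 | 11.4 | 8.1 |

The two values lie well on opposite sides of the threshold 1. This agrees with the success of the grouped program and the failure of the ungrouped one reported in [3, Sec. 4.2].

## 5. CONCLUSION

We characterized exact group support identification by sign-constrained group-norm minimization for a fixed signal and Gaussian measurements. With many measurements, the threshold is $2(s-N(\mathring x)^2)Q=k$. For large groups of equal size, success thus requires the effective group-sparsity to be at least half the number of active groups. For a fixed number of such groups, signals below this threshold are still identified on a nonempty bounded set of measurement rates. We have not determined whether that set is always an interval.
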